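\documentclass[12pt]{article}
\usepackage[british]{babel}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{enumitem}
\usepackage[semicolon,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\title{When can an optimal completion of pairwise comparison matrices be monotonic?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
``\emph{The principle of monotonicity for cooperative games states that if a game changes so that some player's contribution to all coalitions increases or stays the same then the player's allocation should not decrease.}''
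\begin{flushright}
\small (H.~Peyton Young: \emph{Monotonic solutions of cooperative games})
\end{flushright}

\begin{abstract}
\noindent
Missing pairwise comparisons are commonly estimated by minimising inconsistency. We ask whether this can be done without punishing an alternative for a more favourable judgement. The graph of known comparisons is assumed to be connected, and the alternatives are ranked by the row geometric means of the completed matrix. For 110 or more alternatives, no completion method that minimises the Koczkodaj index is rank monotonic, however ties are broken. For all sufficiently large sizes, the same holds for any index that sums a continuous, strictly increasing function of the triad inconsistencies, with a single exception: the geometric consistency index. There are two ways to relax the first conflict. We construct a Koczkodaj-optimal completion, computable in polynomial time, in which raising a judgement never lowers an estimate in its row. The lexicographically optimal completion lacks this property. Furthermore, on the matrices that can be completed within a fixed Koczkodaj threshold, there is a rank monotonic method that respects the threshold.

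\medskip \noindent
\textbf{\emph{MSC} class}: 90B50, 91B08, 91B14

\medskip \noindent
\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction} \label{Sec1}

\subsubsection*{Missing comparisons and optimal completions}

The Analytic Hierarchy Process \citep{Saaty1980} and many ranking procedures in sports derive priorities from a matrix of pairwise comparisons. When some entries are unavailable, a standard remedy is to give them the values that make the matrix as consistent as possible. \citet{BFR2010} solve this problem for Saaty's index and for the geometric consistency index, where it leads to the logarithmic least squares method. \citet{CB2026} survey the area.

Numerous inconsistency indices are available \citep{Brunelli2018}, but they essentially agree on triads, that is, on sets of three alternatives \citep{Csato2019}. The index of \citet{Koczkodaj1993} is determined by the worst triad. \citet{BFK2011} minimise it over all completions by linear programming, and \citet{FJ2025} prove that, if the graph of known comparisons is chordal, no triad has to be worse than the worst fully known one. The minimiser is usually not unique. Following the nucleolus of \citet{Schmeidler1969}, \citet{AC2024} select the completion whose triad inconsistencies are lexicographically minimal, and show that it is unique exactly for connected graphs. \citet{Csato2024} finds that this completion avoids ordinal violations for matrices generated by directed acyclic graphs, unlike the eigenvalue and logarithmic least squares completions.

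\subsubsection*{Monotonicity}

The nucleolus has a well-known defect: a player may lose when the game changes in their favour \citep{Megiddo1974}. \citet{Young1985} proved that the problem cannot be cured by a better selection, since no rule choosing from the core is coalitionally monotonic for five or more players.

For pairwise comparisons, \emph{rank monotonicity} demands that no alternative is overtaken because one of its judgements is raised. On complete matrices, the row geometric mean satisfies this axiom and the eigenvector method does not \citep{CP2021}. The least squares method retains it for incomplete data \citep{GHL2014}. A completion can also be examined without any weighting method. We call it \emph{row monotonic} if raising a judgement of an alternative lowers none of its estimated comparisons.

\subsubsection*{Motivation and the main contributions}

Does the lexicographically optimal completion inherit the defect of the nucleolus? Small examples will show that it violates both axioms. The real question is therefore the one Young asked: can any other selection do better? Assuming connected graphs and ranking by row geometric means, we prove the following.
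\begin{itemize}
\item
There is a row monotonic method that minimises the Koczkodaj index. It is explicit, needs polynomially many arithmetic operations, and never amplifies a change in a single judgement (Theorem~\ref{Theo1}).
\item
No method that minimises the Koczkodaj index is rank monotonic for $n \geq 110$ alternatives, even on matrices arbitrarily close to consistency (Theorem~\ref{Theo2}).
\item
Among the indices that sum a continuous, strictly increasing function of the triad inconsistencies, only the geometric consistency index has a rank monotonic optimal completion method for infinitely many $n$ (Theorem~\ref{Theo3}).
\item
On the matrices that can be completed within a fixed Koczkodaj threshold, some rank monotonic method always meets the threshold (Theorem~\ref{Theo4}).
\end{itemize}

\subsubsection*{Relation to earlier results}

The monotonicity results cited above for pairwise comparisons test particular procedures. Theorems~\ref{Theo2} and \ref{Theo3} cover every way of choosing an optimal completion, without assuming anonymity or continuity. We are not aware of an earlier result of this kind, or of an earlier Koczkodaj-optimal method with a monotonicity guarantee.

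Several tools are borrowed. Theorem~\ref{Theo1} builds on the max-balancing of \citet{SS1991}. Its proof also gives a cycle formula for the minimal Koczkodaj index, which is a counterpart of the known relation between the triangle and cycle relaxations of the linear ordering problem \citep{NP1995, NV2001}. The last step of Theorem~\ref{Theo3} is a variant of Gauss's characterisation of the normal law by the sample mean \citep{Teicher1961}. Lemma~\ref{Lemma2} adapts an idea from scheduling \citep{CS2005, AM2009}.

\subsubsection*{Practical relevance}

Monotonicity matters most when the alternatives are competitors, who should never benefit from a worse result. The size required by Theorem~\ref{Theo2} exceeds that of an expert questionnaire, but it is reached in sports: \citet{Csato2013} ranks 149 chess teams. The two positive results hold for every size.

\subsubsection*{Structure}

Section~\ref{Sec2} introduces the axioms, and Section~\ref{Sec3} tests the lexicographically optimal completion against them. The row monotonic method is constructed in Section~\ref{Sec4}. Sections~\ref{Sec5} and \ref{Sec6} contain the impossibility theorems. Section~\ref{Sec7} deals with fixed thresholds, and Section~\ref{Sec8} concludes.

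\section{Preliminaries} \label{Sec2}

Let $V = \{ 1, \dots, n \}$, $n \geq 3$, be the set of alternatives. \emph{All comparisons are written on a logarithmic scale}: the entry $a_{ij}$ means that $i$ is $\exp(a_{ij})$ times as good as $j$. We write $z_+ = \max \{ z, 0 \}$.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}:
An \emph{incomplete pairwise comparison matrix} $\A$ consists of an undirected graph $G$ on $V$ and real numbers $a_{ij} = -a_{ji}$ for its edges. A \emph{completion} of $\A$ is a skew-symmetric matrix $\X = [x_{ij}]$ with $x_{ij} = a_{ij}$ on every edge.
\end{definition}

Graph $G$ is assumed to be connected throughout. Each edge is regarded as two opposite arcs. Paths and cycles are directed and do not repeat vertices; two opposite arcs form a cycle of length two. For a walk $W$, the number of its arcs is $|W|$ and the sum of their entries is $a(W)$.

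\begin{definition}
\emph{Koczkodaj inconsistency index}:
Let $\delta_{ijk}(\X) = x_{ij} + x_{jk} + x_{ki}$. The \emph{inconsistency of the triad} $i,j,k$ is $|\delta_{ijk}(\X)|$, and $T(\X)$ denotes the largest of these values. The \emph{Koczkodaj index} is $KI(\X) = 1 - \exp(-T(\X))$.
\end{definition}

Thus, minimising $KI$ is the same as minimising $T$. Suppose that a completion $\X$ has inconsistency at most $t$ on every triad containing an edge. Induction on $|P|$ gives
\begin{equation} \label{eq:path}
|x_{ij} - a(P)| \leq (|P|-1) t \qquad \text{for every path $P$ from $i$ to $j \neq i$.}
\end{equation}
Applying \eqref{eq:path} to a cycle with one arc removed, we see that every completion satisfies
\begin{equation} \label{eq:tau}
T(\X) \geq \tau(\A) := \max \left\{ \frac{a(C)}{|C|-2} : C \text{ is a cycle, } |C| \geq 3 \right\},
\end{equation}
where $\tau(\A) = 0$ for a tree. Cycles can be reversed, so $\tau(\A) \geq 0$. The maximum is attained by a chordless cycle, because both $a(C)$ and $|C|-2$ are additive when a chord splits $C$ in two. Since a nonempty closed walk $W$ decomposes into cycles,
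\begin{equation} \label{eq:walk}
|a(W)| \leq (|W|-2) \, \tau(\A).
\end{equation}

\begin{definition}
\emph{Completion method}:
A \emph{completion method} $F$ of order $n$ assigns a completion $F(\A)$ to each incomplete pairwise comparison matrix $\A$ of order $n$. It is \emph{optimal} for an inconsistency index if $F(\A)$ always minimises that index among the completions of $\A$.
\end{definition}

The \emph{score} of alternative $i$ is $s_i(\X) = \sum_j x_{ij}$. Its row geometric mean weight \citep{CW1985} is proportional to $\exp(s_i / n)$, hence the alternatives are ranked by their scores. Matrix $\A'$ is an \emph{improvement of $\A$ for $p$} if it arises by increasing one known entry $a_{pq}$ and decreasing $a_{qp}$ accordingly.

\begin{definition}
\emph{Rank monotonicity}:
Method $F$ is \emph{rank monotonic} if, for any improvement $\A'$ of $\A$ for $p$ and any $k \in V$,
\[
s_p(F(\A)) \geq s_k(F(\A)) \quad \text{implies} \quad s_p(F(\A')) \geq s_k(F(\A')).
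\]
\end{definition}

\begin{definition}
\emph{Row monotonicity}:
Method $F$ is \emph{row monotonic} if $F(\A')_{pj} \geq F(\A)_{pj}$ for any improvement $\A'$ of $\A$ for $p$ and any $j \in V$.
\end{definition}

On a restricted domain, the axioms are imposed when both $\A$ and $\A'$ belong to it.

\section{The lexicographically optimal completion is not monotonic} \label{Sec3}

The completion of \citet{AC2024} lexicographically minimises the vector of triad inconsistencies sorted in non-increasing order. Triads whose inconsistency is the same in all candidate completions do not affect this comparison and can be ignored.

\begin{example} \label{Examp1}
Let alternatives $1,2,3,4$ be compared with each other, and let $5$ be compared only with $1$. Put $a_{12} = 3 \beta \geq 0$, and let all other known comparisons be zero. Then
\[
\delta_{125} + \delta_{235} + \delta_{315} = \delta_{125} + \delta_{245} + \delta_{415} = 3 \beta.
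\]
Hence the worst triad containing $5$ has inconsistency at least $\beta$, with equality exactly if $x_{52} = 2 \beta$ and $x_{53} = x_{54} = \beta$. This is the lexicographically optimal completion, and it has $s_1 = 3 \beta$ and $s_5 = 4 \beta$. Alternatives $1$ and $5$ are tied at $\beta = 0$, but $1$ falls behind $5$ as soon as it is judged better than $2$. Rank monotonicity is violated.
\end{example}

\begin{example} \label{Examp2}
For $0 \leq \varepsilon \leq 1/2$, take the following matrix, where $\ast$ marks a missing entry:
\[
\left[
\begin{array}{cccccc}
0 & \ast & 1 & -2 & 3 + \varepsilon & -1 \\
\ast & 0 & \ast & -2 & 3 & 0 \\
-1 & \ast & 0 & \ast & 3 & -2 \\
2 & 2 & \ast & 0 & \ast & 1 \\
-3 - \varepsilon & -3 & -3 & \ast & 0 & 6 \\
1 & 0 & 2 & -1 & -6 & 0
\end{array}
\right].
\]
Write $z_1 = x_{12}$, $z_2 = x_{32}$, $z_3 = x_{34}$, $z_4 = x_{54}$. The thirteen triads with a missing entry have the inconsistencies
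\[
\begin{array}{llll}
|z_4 + 5 + \varepsilon|, & |z_4 - 5|, & |z_4 + 5|; & \\
|z_3 - z_4 - 3|, & |z_3 + 3|, & |z_3 + 3|; & \\
|z_2 - z_3 - 2|, & |z_2 + 2|, & |z_2|; & \\
|z_1 - z_2 - 1|, & |z_1 + 1|, & |z_1|, & |z_1 - \varepsilon|.
\end{array}
\]
Minimise the maximum of each line in turn. The unique minimisers are $z_4 = -\varepsilon/2$, $z_3 = -\varepsilon/4$, $z_2 = -\varepsilon/8$, $z_1 = -\varepsilon/16$, with the values $5 + \varepsilon/2$, $3 - \varepsilon/4$, $2 - \varepsilon/8$, $1 - \varepsilon/16$. As these values decrease from line to line, the completion is lexicographically optimal. Raising $a_{15}$ lowers $x_{12}$, so row monotonicity is violated, too.
\end{example}

\section{A row monotonic completion with minimal Koczkodaj inconsistency} \label{Sec4}

The difficulty is that raising a judgement may change the optimal value of $T$, which moves all the bounds in \eqref{eq:path} at once. Our construction therefore gives each pair of alternatives its own level of tolerance.

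For $\varphi \in \mathbb{R}^n$, the \emph{residual} of arc $(u,v)$ is $\rho_{uv} = a_{uv} - \varphi_u + \varphi_v$. Vector $\varphi$ is \emph{balanced} if, for every $\emptyset \neq S \subsetneq V$, the largest residual of an arc leaving $S$ equals the largest residual of an arc entering $S$. \citet{SS1991} prove that every strongly connected digraph with real arc weights has a balanced vector, which is unique up to an additive constant and can be computed with $O(n^4)$ arithmetic operations. We need two of its elementary properties.

\begin{lemma} \label{Lemma1}
\begin{enumerate}[label=(\alph*)]
\item
Vector $\varphi$ is balanced if and only if each arc lies on a cycle on which no arc has a smaller residual.
\item
If $a_{pq}$ is raised by $\varepsilon > 0$, the change $h$ of the balanced vector satisfies $h_q \leq h_v \leq h_p \leq h_q + \varepsilon$ for all $v \in V$.
\end{enumerate}
\end{lemma}

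\begin{proof}
(a) Let $\varphi$ be balanced and $(u,v)$ be an arc. Let $S$ be the set reachable from $v$ along arcs with residual at least $\rho_{uv}$. If $u \notin S$, then $(u,v)$ enters $S$ and has a larger residual than every leaving arc, which is impossible. Hence the cycle exists. Conversely, the cycle belonging to the largest arc that leaves a set has to enter the set again, and vice versa.

(b) We may assume that $h$ is not constant. Let $S$ be the set where $h$ is maximal. Unless $(p,q)$ leaves $S$ and $h_p - h_q \leq \varepsilon$, the residual of every arc leaving $S$ strictly decreases, and that of every entering arc strictly increases. This would contradict the balance of the old or the new vector. Thus $p \in S$ and $h_p - h_q \leq \varepsilon$. The same argument for the set where $h$ is not minimal shows that $h_q$ is minimal.
\end{proof}

\begin{definition} \label{DefB}
\emph{Balanced completion}:
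Let $\varphi$ be the balanced vector of $\A$. For $\lambda \geq 0$, give arc $(u,v)$ the length $(\lambda - \rho_{uv})_+$, and let $d_{ij}(\lambda)$ be the distance from $i$ to $j$. For $i \neq j$ and $\kappa \geq 0$, put
\[
m_{ij}(\kappa) = \max_{\lambda \geq \kappa} \left\{ \lambda - d_{ij}(\lambda) \right\}.
\]
Choose $\kappa_{ij} = \kappa_{ji}$ as a root of $m_{ij}(\kappa) + m_{ji}(\kappa) = 0$. The \emph{balanced completion} is
\[
x_{ij} = \varphi_i - \varphi_j + m_{ij}(\kappa_{ij}), \qquad x_{ii} = 0.
\]
\end{definition}

\begin{example}
Let $G$ be a cycle with $a_{12} = a_{23} = a_{34} = a_{45} = a_{51} = 3$. Then $\varphi = 0$. For $3 \leq \kappa \leq 5$, we have $m_{13}(\kappa) = 6 - \kappa$ and $m_{31}(\kappa) = 9 - 2 \kappa$. Thus $\kappa_{13} = 5$ and $x_{13} = 1$. The other entries follow by symmetry, and $T(\X) = 5$. The logarithmic least squares completion has $x_{13} = 0$ and a worst triad of $6$.
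\end{example}

\begin{theorem} \label{Theo1}
For every incomplete pairwise comparison matrix $\A$ with a connected graph, Definition~\ref{DefB} determines a unique completion $\X$. Furthermore:
\begin{enumerate}[label=(\alph*)]
\item
$T(\X) = \tau(\A)$, hence the method is $KI$-optimal;
\item
the method is row monotonic;
\item
changing one known comparison by $\varepsilon$ changes every $x_{ij}$ by at most $|\varepsilon|$;
\item
$\X$ can be computed with a number of arithmetic operations polynomial in $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\tau = \tau(\A)$. Note that $\rho(W) = a(W)$ for every closed walk $W$.

\medskip \noindent
I. \emph{The completion is well defined.}
Let $\mu$ be the largest residual. By Lemma~\ref{Lemma1}(a), some cycle $C$ has residual $\mu$ on all its arcs. Hence $\mu |C| = a(C)$, and \eqref{eq:walk} gives $\mu \leq \tau$. For $\lambda \geq \tau$, it follows that
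\begin{equation} \label{eq:large}
\lambda - d_{ij}(\lambda) = \max_P \left\{ \rho(P) - (|P|-1) \lambda \right\},
\end{equation}
where $P$ runs over the paths from $i$ to $j$. This expression is non-increasing in $\lambda$. Therefore, the maximum defining $m_{ij}(\kappa)$ is attained in $[\kappa, \max \{ \kappa, \tau \}]$, and $m_{ij}$ is continuous and non-increasing.

Every edge has an orientation with a non-negative residual, and this arc lies on a cycle of such arcs. Consequently, $d_{ij}(0) = 0$ for all $i,j$, so $m_{ij}(0) + m_{ji}(0) \geq 0$. On the other hand, \eqref{eq:walk} and \eqref{eq:large} imply $m_{ij}(\tau) + m_{ji}(\tau) \leq 0$. Thus a root $\kappa_{ij} \in [0, \tau]$ exists. Both summands are non-increasing, so each is constant on the set of roots. Hence $\X$ is uniquely determined and skew-symmetric.

If $(i,j)$ is an arc, the choice $\lambda = \max \{ \kappa, \rho_{ij} \}$ shows that $m_{ij}(\kappa) \geq \rho_{ij}$. Similarly, $m_{ji}(\kappa) \geq -\rho_{ij}$. Both are equalities at a root, so $x_{ij} = a_{ij}$.

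\medskip \noindent
II. \emph{The completion is optimal.}
Take distinct $i,j,k$. After a cyclic shift, we may assume that $\kappa = \kappa_{ki} \leq \tau$ is the smallest of the three roots. Let $m_{ij}(\kappa)$ and $m_{jk}(\kappa)$ be attained at $\lambda_1, \lambda_2 \in [\kappa, \tau]$, and put $\lambda = \min \{ \lambda_1, \lambda_2 \}$. Distances are non-decreasing in $\lambda$ and obey the triangle inequality, so
\[
m_{ij}(\kappa) + m_{jk}(\kappa) \leq \lambda_1 + \lambda_2 - d_{ik}(\lambda) \leq \max \{ \lambda_1, \lambda_2 \} + m_{ik}(\kappa) \leq \tau + m_{ik}(\kappa).
\]
Since the functions $m$ are non-increasing,
\[
\delta_{ijk}(\X) = m_{ij}(\kappa_{ij}) + m_{jk}(\kappa_{jk}) - m_{ik}(\kappa) \leq \tau.
\]
This holds for both orientations of each triad. Together with \eqref{eq:tau}, it proves (a).

\medskip \noindent
III. \emph{Monotonicity at a fixed level.}
Fix $\lambda \geq 0$, and let $H_{ij}(\lambda) = \varphi_i - \varphi_j + \lambda - d_{ij}(\lambda)$ for $i \neq j$. We claim that if $a_{pq}$ is raised by $\varepsilon$, then
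\begin{equation} \label{eq:claim}
\Delta H_{pj}(\lambda) \geq 0, \qquad \Delta H_{jp}(\lambda) \leq 0, \qquad |\Delta H_{ij}(\lambda)| \leq \varepsilon,
\end{equation}
where $\Delta$ denotes the resulting change.

Normalise $\varphi_1 = 0$, and regard $\varphi$ as a function of $a_{pq}$. It is continuous by Lemma~\ref{Lemma1}(b). It is also piecewise affine with finitely many pieces, because the balance conditions describe its graph as a finite union of polyhedra. Call an edge \emph{heavy} if $|\rho_{uv}| > \lambda$. Apart from finitely many points, the range of $a_{pq}$ splits into finitely many open intervals on which the set of heavy edges is constant. As $H_{ij}(\lambda)$ is continuous in $a_{pq}$, it suffices to prove \eqref{eq:claim} within one such interval.

The components of the graph formed by $V$ and the heavy edges are called \emph{clusters}. By Lemma~\ref{Lemma1}(a), an arc with residual above $\lambda$ lies on a cycle whose residuals are at least as large. This cycle consists of heavy edges, which has two consequences.
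\begin{itemize}
\item
Any two vertices of a cluster are at distance zero from each other, in both directions.
\item
The restriction of $\varphi$ to a cluster is balanced with respect to the heavy edges of that cluster. Indeed, the criterion of Lemma~\ref{Lemma1}(a) holds, since an arc with residual below $-\lambda$ can use its cycle of length two.
\end{itemize}
By the uniqueness of balanced vectors, $h = \Delta \varphi$ is constant on every cluster that does not contain both $p$ and $q$.

A \emph{route} from $v_0 = i$ to $u_{\ell+1} = j$ is a sequence of $\ell \geq 0$ arcs $(u_1,v_1), \dots, (u_\ell, v_\ell)$ such that $v_r$ and $u_{r+1}$ are in the same cluster for each $0 \leq r \leq \ell$, and these $\ell + 1$ clusters are distinct. An arc between different clusters has length $\lambda - \rho_{uv}$. Contracting the clusters shows that $d_{ij}(\lambda)$ is the least total length of a route. Hence
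\[
H_{ij}(\lambda) = \max_{\text{routes}} \left\{ (1 - \ell) \lambda + \sum_{r=1}^{\ell} a_{u_r v_r} + \sum_{r=0}^{\ell} \left( \varphi_{v_r} - \varphi_{u_{r+1}} \right) \right\}.
\]
The set of routes is fixed on our interval, so they can be examined one by one.
\begin{itemize}
\item
If $p$ and $q$ are in different clusters, the second sum does not change. A route contains at most one of the arcs $(p,q)$ and $(q,p)$, and at most once. A route starting at $p$ cannot contain $(q,p)$, and a route ending at $p$ cannot contain $(p,q)$.
\item
If $p$ and $q$ are in the same cluster, the first sum does not change. In the second, only the term of that cluster can change, by $h_{v_r} - h_{u_{r+1}}$. According to Lemma~\ref{Lemma1}(b), this is at most $\varepsilon$ in absolute value. It is non-negative if $i = p$, when $v_r = p$, and non-positive if $j = p$, when $u_{r+1} = p$.
\end{itemize}
In both cases, \eqref{eq:claim} follows.

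\medskip \noindent
IV. \emph{Monotonicity of the completion.}
Let $M_{ij}(\kappa) = \varphi_i - \varphi_j + m_{ij}(\kappa) = \max_{\lambda \geq \kappa} H_{ij}(\lambda)$. The inequalities \eqref{eq:claim} carry over from $H$ to $M$. As functions of $\kappa$, $M_{ij}$ is non-increasing and $-M_{ji}$ is non-decreasing, and both equal $x_{ij}$ at $\kappa_{ij}$. Therefore,
\[
x_{ij} = \min_{\kappa \geq 0} \max \left\{ M_{ij}(\kappa), \, -M_{ji}(\kappa) \right\},
\]
which implies (b) and (c).

\medskip \noindent
V. \emph{Computation.}
The residuals cut $[0, \infty)$ into $O(n^2)$ intervals. On each of them, a fixed set of arcs has length zero, and the remaining arcs have length $\lambda - \rho_{uv}$. Thus $d_{ij}(\lambda) = \min_{0 \leq \ell < n} (\ell \lambda - b_\ell)$, where $b_\ell$ is the largest total residual of the remaining arcs on a walk from $i$ to $j$ that uses them exactly $\ell$ times. Dynamic programming over $\ell$ gives these numbers. Hence $d_{ij}$ is an explicit piecewise affine function with $O(n^3)$ pieces, and scanning the pieces yields $m_{ij}$ and $\kappa_{ij}$.
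\end{proof}

\begin{remark}
\citet[Theorem~1]{Csato2024} considers matrices whose known entries have a common positive value along the arcs of a directed acyclic graph. He shows that the eigenvector and geometric mean weights of the lexicographically optimal completion respect every arc. His proof uses only $KI$-optimality, so the balanced completion keeps this advantage.
\end{remark}

\section{The incompatibility of Koczkodaj optimality and rank monotonicity} \label{Sec5}

Row monotonicity ensures that the score of an improved alternative increases. However, a rival may gain even more. The next result, an analogue of Young's theorem, says that this cannot be prevented.

Call a cycle $C$ \emph{critical} if $a(C) = (|C|-2) \tau(\A)$. Let $P$ be a path along a critical cycle from $u$ to $v$. By Theorem~\ref{Theo1}(a), inequality \eqref{eq:path} holds with $t = \tau(\A)$ for every $KI$-optimal completion. Applying it to $P$ and to the rest of the cycle gives
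\begin{equation} \label{eq:forced}
x_{uv} = a(P) - (|P|-1) \tau(\A).
\end{equation}

\begin{theorem} \label{Theo2}
For $n \geq 110$, no $KI$-optimal completion method is rank monotonic. This remains true if the domain is restricted to one suitable connected graph and to known entries in an arbitrarily small neighbourhood of zero.
\end{theorem}

\begin{proof}
I. \emph{Four matrices.}
The alternatives are $p,q,r,k,\ell$, a set $I$ of size $40$, and a set $J$ of size $N = n - 45 \geq 65$. Matrix $\A(\theta, \sigma)$ has
\[
a_{pq} = \theta, \qquad a_{pk} = \sigma, \qquad a_{p \ell} = 6.
\]
The following comparisons are known and equal to zero: between $q$ and $r$; within $I$; within $J$; between $I$ and $\{ p,k \}$; between $J$ and $\{ r,k,\ell \}$. All other comparisons are missing. Below, $i \in I$ and $j \in J$ are arbitrary.

If only one $i$ and one $j$ are kept, the chordless cycles of length at least three are $ipk$, $p \ell jk$, $pqrjk$, $pqrj \ell$, and their reverses. An optimal completion of this submatrix extends to the whole matrix by copying the rows and columns of $i$ and $j$, which does not increase $T$. By Theorem~\ref{Theo1}(a),
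\[
\tau(\A(\theta, \sigma)) = \max \left\{ |\sigma|, \frac{|6 - \sigma|}{2}, \frac{|\theta - \sigma|}{3}, \frac{|\theta - 6|}{3} \right\}.
\]
We now use \eqref{eq:path} and \eqref{eq:forced} to bound the scores of an arbitrary $KI$-optimal completion in four cases.
\begin{enumerate}[label=(\Alph*)]
\item
$\A(8,2)$ has $\tau = 2$, and the cycles $ipqrjk$ and $ip \ell jk$ are critical. Thus $(x_{iq}, x_{ir}, x_{i \ell}, x_{ij}) = (6,4,4,2)$ and $(x_{kp}, x_{kq}, x_{kr}, x_{k \ell}) = (-2,4,2,2)$. Hence
\[
s_i = 2N + 14, \qquad s_k = 6.
\]
\item
$\A(12,3)$ has $\tau = 3$, and $ipqrjk$ is critical. Thus $(x_{ji}, x_{jp}, x_{jq}) = (-3,-6,3)$ and $(x_{kp}, x_{kq}, x_{kr}) = (-3,6,3)$. The path $kp \ell$ gives $x_{k \ell} \geq 0$. Hence
\[
s_j = -123, \qquad s_k \geq 6.
\]
\item
$\A(8,-6)$ has $\tau = 6$, and $p \ell jk$ is critical. Thus $x_{pj} = 0$ and $x_{k \ell} = 6$. The paths $pqr$, $kjr$, and $kjrq$ give $x_{pr} \geq 2$, $x_{kr} \leq 6$, and $x_{kq} \leq 12$. Hence
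\[
s_p \geq 10, \qquad s_k \leq 30.
\]
\item
$\A(12,-6)$ has $\tau = 6$, and $p \ell jk$ and $pqrjk$ are critical. Thus $x_{pj} = 0$, $x_{kq} = 12$, and $x_{pr} = x_{kr} = x_{k \ell} = x_{jq} = 6$. The paths $ipq$, $ipqr$, and $ip \ell$ give $x_{iq} \geq 6$, $x_{ir} \geq 0$, and $x_{i \ell} \geq 0$. Hence
\[
s_p = 18, \qquad s_k = 30, \qquad s_i \geq 6 + \sum_{j \in J} x_{ij}, \qquad s_j = 6 - \sum_{i \in I} x_{ij}.
\]
\end{enumerate}

\noindent
II. \emph{Rescaling.}
Let $c_p = 20$, $c_i = -2N - 8$, $c_j = 129$, and $c_v = 0$ otherwise. In all four matrices, replace each known entry $a_{uv}$ with $\eta \left( a_{uv} + (c_u - c_v)/n \right)$, where $\eta > 0$ is as small as we wish. The same transformation of the completions multiplies every $\delta_{uvw}$ by $\eta$. Therefore, each optimal completion of a transformed matrix comes from an optimal completion $\X$ of the original one, and it ranks the alternatives by $s_v(\X) + c_v$.

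\medskip \noindent
III. \emph{The contradiction.}
Apply a $KI$-optimal, rank monotonic method to the four transformed matrices. Write $u \succeq v$ if $u$ is ranked at least as high as $v$.

In case (A), $k \succeq i$ for all $i \in I$. Matrix (C) is an improvement of (A) for $k$, so $k \succeq i$ in (C). Since $p \succeq k$ in (C), we get $p \succeq i$ there. Matrix (D) is an improvement of (C) for $p$, so $p \succeq i$ in (D). For the completion chosen in (D), this implies
\[
\sum_{j \in J} x_{ij} \leq 2N + 40 \qquad \text{for all } i \in I.
\]
In case (B), $k \succeq j$ for all $j \in J$. Matrix (D) is an improvement of (B) for $k$, so $k \succeq j$ in (D), that is,
\[
\sum_{i \in I} x_{ij} \geq 105 \qquad \text{for all } j \in J.
\]
Summation gives $105 N \leq 40 (2N + 40)$, or $N \leq 64$, a contradiction.
\end{proof}

\begin{remark} \label{Rem2}
Theorem~\ref{Theo2} cannot be extended to all weighting methods. To see this, note that the balanced vector $\varphi$ of $\A$ is also balanced for its balanced completion. Indeed, a new arc $(i,j)$ has a residual of the form $y = \lambda - d_{ij}(\lambda)$, so all residuals on a shortest path from $i$ to $j$ are at least $y$. The cycles provided by Lemma~\ref{Lemma1}(a) for these arcs contain a path from $j$ to $i$ with residuals at least $y$, as required. By Lemma~\ref{Lemma1}(b), if the completed matrix is ranked by its balanced vector instead of its scores, an improved alternative is never overtaken.
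\end{remark}

\section{A necessary and sufficient condition for additive inconsistency indices} \label{Sec6}

One might blame Theorem~\ref{Theo2} on the exclusive attention paid to the worst triad. But taking all triads into account helps in only one case.

\begin{definition}
\emph{Additive triad index}:
Let $f : [0, \infty) \to \mathbb{R}$ be continuous and strictly increasing. The associated \emph{additive triad index} is $I_f(\X) = \sum_{i<j<k} f \left( |\delta_{ijk}(\X)| \right)$.
\end{definition}

Up to increasing transformations, this family contains the index of \citet{PL2003} with $f(x) = e^x + e^{-x} - 2$, the index of \citet{CD2009} with $f(x) = x$, and the average Koczkodaj inconsistency of the triads \citep{Grzybowski2016} with $f(x) = 1 - e^{-x}$. The geometric consistency index corresponds to $f(x) = x^2$ \citep{BCF2013}.

\begin{theorem} \label{Theo3}
Let $I_f$ be an additive triad index. A rank monotonic $I_f$-optimal completion method exists for infinitely many orders $n$ if and only if $f(x) = f(0) + c x^2$ for some $c > 0$. In that case, it exists for all $n$ and is the logarithmic least squares completion.
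\end{theorem}

\begin{proof}
We may assume that $f(0) = 0$. Extend $f$ to an even function.

\emph{Sufficiency}:
This part is known; we recall the argument. For $f(x) = c x^2$, a minimiser exists by \eqref{eq:path}. The first-order condition for a missing entry is $\sum_k \delta_{ijk} = n x_{ij} - s_i + s_j = 0$. With $\psi_i = s_i / n$, the missing entries are $\psi_i - \psi_j$, and
\[
\sum_{j : \, j \text{ is adjacent to } i} \left( a_{ij} - \psi_i + \psi_j \right) = 0 \qquad \text{for all } i \in V.
\]
These are the logarithmic least squares equations. If $a_{pq}$ is raised, the change $h$ of $\psi$ satisfies $\sum_j (h_i - h_j) \leq 0$ for every $i \neq p$, where $j$ runs over the neighbours of $i$. If $h_p$ were not maximal, some maximiser of $h$ would have a neighbour with a smaller value, contradicting this inequality. Hence $s_p - s_k$ does not decrease for any $k$.

\emph{Necessity}:
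For $\beta > 0$ and $0 < \lambda < 1$, consider
\[
g_\lambda(y) = (1 - \lambda) f(y) + \lambda f(\beta - y), \qquad 0 \leq y \leq \beta.
\]

\noindent
I. \emph{Function $g_\lambda$ has a minimiser that is at most $\lambda \beta$.}
Take an order $n = \nu + 2$ for which the method exists. The alternatives are $p$, $k$, and a set $L$ of size $\nu$. All comparisons within $L$ are zero, $a_{pk} = 0$, and $a_{pv} = b_v$ for $v \in L$. The entries $y_v = x_{kv}$, $v \in L$, are missing. An optimal completion minimises
\[
\Phi(\mathbf{y}) = \sum_{v \in L} f(y_v - b_v) + \sum_{\{ u,v \} \subseteq L} f(y_u - y_v),
\]
and $s_p - s_k = \sum_v (b_v - y_v)$.

If every $b_v$ is zero, then so is every $y_v$, and $s_p = s_k$. Raise $\lfloor \lambda \nu \rfloor$ of the entries $b_v$ to $\beta$, one at a time. By rank monotonicity, the chosen minimiser $\mathbf{y}$ has a mean of at most $\lambda \beta$. All its coordinates are in $[0, \beta]$, since otherwise truncation would strictly decrease $\Phi$. Comparison with a constant vector gives
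\begin{equation} \label{eq:const}
\Phi(\mathbf{y}) \leq \sum_{v \in L} f(z - b_v) \leq \nu f(\beta) \qquad \text{for all } z \in [0, \beta].
\end{equation}

Let $\nu \to \infty$ along a subsequence on which the mean of $\mathbf{y}$ converges to some $y^\ast \leq \lambda \beta$. By \eqref{eq:const}, the average of $f(y_u - y_v)$ over all pairs tends to zero. Since $f$ is strictly increasing on $[0, \infty)$, the proportion of pairs with $|y_u - y_v| \geq \varepsilon$ tends to zero for each $\varepsilon > 0$. The coordinates are bounded, so the average of $|y_v - y^\ast|$ tends to zero as well. Uniform continuity yields $\nu^{-1} \sum_v f(y_v - b_v) \to g_\lambda(y^\ast)$. The second sum in $\Phi$ is non-negative, hence the first inequality of \eqref{eq:const} implies $g_\lambda(y^\ast) \leq g_\lambda(z)$ for all $z$.

\medskip \noindent
II. \emph{The only minimiser of $g_\lambda$ is $\lambda \beta$.}
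Let $y$ minimise $g_\lambda$ and $y'$ minimise $g_{\lambda'}$, where $\lambda < \lambda' < 1$. Adding the two optimality conditions gives $D(y') \leq D(y)$ for the strictly decreasing function $D(z) = f(\beta - z) - f(z)$. Thus $y \leq y'$, and part~I implies $y \leq \lambda' \beta$. Letting $\lambda' \to \lambda$, every minimiser of $g_\lambda$ is at most $\lambda \beta$. The opposite inequality follows from $g_\lambda(y) = g_{1 - \lambda}(\beta - y)$.

\medskip \noindent
III. \emph{Function $f$ is quadratic.}
Any $u,v > 0$ can be written as $u = \lambda \beta$ and $v = (1 - \lambda) \beta$. By part~II,
\[
f(u+h) - f(u) \geq \frac{u}{v} \left( f(v) - f(v-h) \right) \qquad \text{for } -u \leq h \leq v.
\]
As $f$ is monotonic on $[0, \infty)$, it is differentiable at some $v > 0$. Fix this $v$ and put $c = f'(v) / (2v)$. The right-hand side is $u (2ch + o(h))$, where the error term $o(h)$ does not depend on $u$. Sum the inequality over ever finer partitions of an interval $[u_1, u_2] \subset (0, \infty)$. Moving upwards gives $f(u_2) - f(u_1) \geq c (u_2^2 - u_1^2)$, and moving downwards gives the reverse inequality. By continuity, $f(x) = c x^2$, and $c > 0$ since $f$ is strictly increasing.
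\end{proof}

\section{The case of a fixed acceptance threshold} \label{Sec7}

In practice, an inconsistency index often serves only to decide whether a matrix is acceptable. For example, the rule $KI \leq 1/3$ means $T \leq \log (3/2)$. If the threshold is fixed in advance, the conflict of Theorem~\ref{Theo2} disappears.

The first step shows that triads with three missing entries do not restrict the attainable scores. Its model is the redundancy of certain transitivity constraints in single machine scheduling, established by \citet{CS2005} for the linear relaxation and by \citet{AM2009} for the integer program.

\begin{lemma} \label{Lemma2}
Let $\Y$ be a completion of $\A$ in which every triad containing an edge has inconsistency at most $t$. Then $\A$ has a completion $\X$ with $T(\X) \leq t$ and the same scores as $\Y$.
\end{lemma}

\begin{proof}
Let $Q$ be the set of completions that have the scores of $\Y$ and satisfy $\delta_{uvj} \leq t$ for every arc $(u,v)$ and every $j \in V$. It is nonempty, and it is compact by \eqref{eq:path}. Let $\X$ minimise the differentiable convex function
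\[
E(\X) = \sum_{i<j<k} \left( |\delta_{ijk}(\X)| - t \right)_+^2
\]
over $Q$. Put $z_{ij} = \sum_k g(\delta_{ijk}(\X))$, where $g(y) = \operatorname{sign}(y) (|y| - t)_+$ is odd and non-decreasing. The partial derivative of $E$ with respect to $x_{ij}$, $i<j$, is $2 z_{ij}$.

Matrix $\Z = [z_{ij}]$ is skew-symmetric and vanishes on the edges. Its row sums are zero because $\delta_{ijk} = -\delta_{ikj}$. Suppose that a constraint is binding, so $\delta_{uvj}(\X) = t$ for an arc $(u,v)$. For every $k$,
\[
\delta_{vjk}(\X) - \delta_{ujk}(\X) = \delta_{uvj}(\X) - \delta_{uvk}(\X) \geq 0.
\]
Therefore, $\delta_{uvj}(\Z) = z_{vj} - z_{uj} \geq 0$. It follows that $\X - \varepsilon \Z \in Q$ for all small $\varepsilon > 0$. This is a step against the gradient, so minimality forces $\Z = \mathbf{0}$. By convexity, $\X$ minimises $E$ over all skew-symmetric matrices. Thus $E(\X) = E(\mathbf{0}) = 0$.
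\end{proof}

\begin{theorem} \label{Theo4}
Fix $n$ and $t \geq 0$. On the incomplete pairwise comparison matrices with a connected graph that have a completion with $T \leq t$, there is a rank monotonic method $F$ such that $T(F(\A)) \leq t$ always holds. Its ranking is obtained from one all-pairs shortest path computation.
\end{theorem}

\begin{proof}
Every matrix in the domain has $\tau(\A) \leq t$. Let $U_{ii} = 0$ and
\[
U_{ij} = \min \left\{ a(P) + (|P|-1) t : P \text{ is a path from $i$ to $j$} \right\} \qquad (i \neq j).
\]
By \eqref{eq:walk}, the arc lengths $a_{uv} + t$ create no negative cycle, and $U_{ij} + t$ is the corresponding distance for $i \neq j$. Inequality \eqref{eq:walk} also gives $U_{ij} + U_{ji} \geq 0$. Consequently, $U_{uv} = a_{uv}$ on every arc, and
\begin{equation} \label{eq:tri}
U_{ik} \leq U_{ij} + U_{jk} + t \qquad \text{for all } i,j,k \in V.
\end{equation}
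Define the completion $\Y$ by $y_{ij} = (U_{ij} - U_{ji})/2$. For an arc $(u,v)$ and any $j$, \eqref{eq:tri} yields
\[
y_{vj} - y_{uj} = \tfrac{1}{2} (U_{vj} - U_{uj}) + \tfrac{1}{2} (U_{ju} - U_{jv}) \leq a_{vu} + t,
\]
that is, $\delta_{uvj}(\Y) \leq t$. Let $F(\A)$ be any completion provided by Lemma~\ref{Lemma2}. It has the scores of $\Y$.

Now take an improvement $\A'$ in the domain, obtained by raising $a_{pq}$, and let $\Delta_{ij} = U'_{ij} - U_{ij}$. A path starting at $p$ cannot use $(q,p)$, and a path ending at $p$ cannot use $(p,q)$. Hence $\Delta_{pj} \geq 0 \geq \Delta_{jp}$ for all $j$. We claim that
\begin{equation} \label{eq:dom}
\Delta_{kj} \leq \Delta_{pj} \quad \text{and} \quad \Delta_{jk} \geq \Delta_{jp} \qquad \text{for all } j,k \in V.
\end{equation}
Only the case $k \notin \{ p,j \}$ needs a proof.
\begin{itemize}
\item
Take an optimal path from $k$ to $j$ for $\A$. If it avoids $(p,q)$, then $\Delta_{kj} \leq 0 \leq \Delta_{pj}$. Otherwise, $p$ is an inner vertex of the path, so $U_{kj} \geq U_{kp} + U_{pj} + t$. Inequality \eqref{eq:tri} for $\A'$ gives $\Delta_{kj} \leq \Delta_{kp} + \Delta_{pj} \leq \Delta_{pj}$.
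\item
Take an optimal path from $j$ to $k$ for $\A'$. If it avoids $(q,p)$, then $\Delta_{jk} \geq 0 \geq \Delta_{jp}$. Otherwise, $U'_{jk} \geq U'_{jp} + U'_{pk} + t$. Inequality \eqref{eq:tri} for $\A$ gives $\Delta_{jk} \geq \Delta_{jp} + \Delta_{pk} \geq \Delta_{jp}$.
\end{itemize}
By \eqref{eq:dom}, no difference $y_{pj} - y_{kj}$ decreases. Summing over $j$, neither does $s_p - s_k$.
\end{proof}

\section{Conclusions} \label{Sec8}

The parallel between optimal completions and cooperative games extends to Young's impossibility theorem. For geometric mean rankings of sufficiently many alternatives, rank monotonicity excludes every method that minimises the Koczkodaj index, and it singles out logarithmic least squares among the additive triad indices. A decision-maker who cares about the worst triad still has options. The balanced completion is exactly optimal with monotonic estimates, and its ranking is monotonic if the balanced vector is used for weighting. Alternatively, the geometric mean can be kept if optimality is replaced with a fixed threshold that the data are able to meet.

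Some questions remain open. We do not claim that the bound of 110 alternatives is sharp, and it would be useful to know whether Theorem~\ref{Theo2} holds for ten or fewer. Another problem is to find the smallest factor by which a rank monotonic method must be allowed to exceed $\tau(\A)$ on the unrestricted domain. We also do not know whether both axioms can be met at once under a fixed threshold. Finally, simulations could reveal how often the violations of Section~\ref{Sec3} occur in real data.

\begin{thebibliography}{99}

\bibitem[\'Agoston and Csat\'o, 2024]{AC2024}
\'Agoston, K.~Cs. and Csat\'o, L. (2024).
A lexicographically optimal completion for pairwise comparison matrices with missing entries.
\emph{European Journal of Operational Research}, 314(3):1078--1086. arXiv:2206.10440.

\bibitem[Amb\"uhl and Mastrolilli, 2009]{AM2009}
Amb\"uhl, C. and Mastrolilli, M. (2009).
Single machine precedence constrained scheduling is a vertex cover problem.
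\emph{Algorithmica}, 53(4):488--503.

\bibitem[Boz\'oki et~al., 2011]{BFK2011}
Boz\'oki, S., F\"ul\"op, J., and Koczkodaj, W.~W. (2011).
An LP-based inconsistency monitoring of pairwise comparison matrices.
\emph{Mathematical and Computer Modelling}, 54(1-2):789--793.

\bibitem[Boz\'oki et~al., 2010]{BFR2010}
Boz\'oki, S., F\"ul\"op, J., and R\'onyai, L. (2010).
On optimal completion of incomplete pairwise comparison matrices.
\emph{Mathematical and Computer Modelling}, 52(1-2):318--333.

\bibitem[Brunelli, 2018]{Brunelli2018}
Brunelli, M. (2018).
A survey of inconsistency indices for pairwise comparisons.
\emph{International Journal of General Systems}, 47(8):751--771.

\bibitem[Brunelli et~al., 2013]{BCF2013}
Brunelli, M., Critch, A., and Fedrizzi, M. (2013).
A note on the proportionality between some consistency indices in the AHP.
\emph{Applied Mathematics and Computation}, 219(14):7901--7906.

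\bibitem[Cavallo and D'Apuzzo, 2009]{CD2009}
Cavallo, B. and D'Apuzzo, L. (2009).
A general unified framework for pairwise comparison matrices in multicriterial methods.
\emph{International Journal of Intelligent Systems}, 24(4):377--398.

\bibitem[Correa and Schulz, 2005]{CS2005}
Correa, J.~R. and Schulz, A.~S. (2005).
Single-machine scheduling with precedence constraints.
\emph{Mathematics of Operations Research}, 30(4):1005--1021.

\bibitem[Crawford and Williams, 1985]{CW1985}
Crawford, G. and Williams, C. (1985).
A note on the analysis of subjective judgment matrices.
\emph{Journal of Mathematical Psychology}, 29(4):387--405.

\bibitem[Csat\'o, 2013]{Csato2013}
Csat\'o, L. (2013).
Ranking by pairwise comparisons for Swiss-system tournaments.
\emph{Central European Journal of Operations Research}, 21(4):783--803.

\bibitem[Csat\'o, 2019]{Csato2019}
Csat\'o, L. (2019).
Axiomatizations of inconsistency indices for triads.
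\emph{Annals of Operations Research}, 280(1-2):99--110.

\bibitem[Csat\'o, 2024]{Csato2024}
Csat\'o, L. (2024).
How to choose a completion method for pairwise comparison matrices with missing entries: An axiomatic result.
\emph{International Journal of Approximate Reasoning}, 164:109063.

\bibitem[Csat\'o and Boz\'oki, 2026]{CB2026}
Csat\'o, L. and Boz\'oki, S. (2026).
Incomplete pairwise comparison matrices and their applications.
arXiv:2603.26552.

\bibitem[Csat\'o and Petr\'oczy, 2021]{CP2021}
Csat\'o, L. and Petr\'oczy, D.~G. (2021).
On the monotonicity of the eigenvector method.
\emph{European Journal of Operational Research}, 292(1):230--237.

\bibitem[Furtado and Johnson, 2025]{FJ2025}
Furtado, S. and Johnson, C.~R. (2025).
Completions of pairwise comparison data that minimize the triad measure of inconsistency.
arXiv:2510.12351.

\bibitem[Gonz\'alez-D\'{\i}az et~al., 2014]{GHL2014}
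Gonz\'alez-D\'{\i}az, J., Hendrickx, R., and Lohmann, E. (2014).
Paired comparisons analysis: an axiomatic approach to ranking methods.
\emph{Social Choice and Welfare}, 42(1):139--169.

\bibitem[Grzybowski, 2016]{Grzybowski2016}
Grzybowski, A.~Z. (2016).
New results on inconsistency indices and their relationship with the quality of priority vector estimation.
\emph{Expert Systems with Applications}, 43:197--212.

\bibitem[Koczkodaj, 1993]{Koczkodaj1993}
Koczkodaj, W.~W. (1993).
A new definition of consistency of pairwise comparisons.
\emph{Mathematical and Computer Modelling}, 18(7):79--84.

\bibitem[Megiddo, 1974]{Megiddo1974}
Megiddo, N. (1974).
On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game.
\emph{SIAM Journal on Applied Mathematics}, 27(2):355--358.

\bibitem[Newman and Vempala, 2001]{NV2001}
Newman, A. and Vempala, S. (2001).
Fences are futile: On relaxations for the linear ordering problem.
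In \emph{Integer Programming and Combinatorial Optimization}, pages 333--347. Springer, Berlin.

\bibitem[Nutov and Penn, 1995]{NP1995}
Nutov, Z. and Penn, M. (1995).
On the integral dicycle packings and covers and the linear ordering polytope.
\emph{Discrete Applied Mathematics}, 60:293--309.

\bibitem[Pel\'aez and Lamata, 2003]{PL2003}
Pel\'aez, J.~I. and Lamata, M.~T. (2003).
A new measure of consistency for positive reciprocal matrices.
\emph{Computers \& Mathematics with Applications}, 46(12):1839--1845.

\bibitem[Saaty, 1980]{Saaty1980}
Saaty, T.~L. (1980).
\emph{The Analytic Hierarchy Process}.
McGraw-Hill, New York.

\bibitem[Schmeidler, 1969]{Schmeidler1969}
Schmeidler, D. (1969).
The nucleolus of a characteristic function game.
\emph{SIAM Journal on Applied Mathematics}, 17(6):1163--1170.

\bibitem[Schneider and Schneider, 1991]{SS1991}
Schneider, H. and Schneider, M.~H. (1991).
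Max-balancing weighted directed graphs and matrix scaling.
\emph{Mathematics of Operations Research}, 16(1):208--222.

\bibitem[Teicher, 1961]{Teicher1961}
Teicher, H. (1961).
Maximum likelihood characterization of distributions.
\emph{The Annals of Mathematical Statistics}, 32(4):1214--1222.

\bibitem[Young, 1985]{Young1985}
Young, H.~P. (1985).
Monotonic solutions of cooperative games.
\emph{International Journal of Game Theory}, 14(2):65--72.

\end{thebibliography}

\end{document}
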